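\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Which jump chains determine the asymptotic variance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deligiannidis and Lee proved that the jump chain of a reversible Markov chain determines which ergodic averages have finite asymptotic variance, and the value of that variance. We find the exact range of validity of their theorem when reversibility is dropped. For a given jump chain, the theorem holds for every choice of holding probabilities if and only if the capacities of the jump chain are bounded by a constant multiple of those of its symmetrization. For one fixed choice, it holds if and only if both chains satisfy a Markov type inequality. As an application, we identify the functions with finite asymptotic variance for a cycle of independence samplers. We also show by example that each implication in the reversible theorem can fail in general.
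\end{abstract}

\section{Introduction}

Let $\Pi$ be a Markov kernel on a measurable space $\mathsf{E}$ with invariant probability measure $\mu$, and let $\Phi=(\Phi_k)_{k\ge0}$ be the corresponding stationary chain. For $f$ in $L_0^2(\mu):=\{g\in L^2(\mu):\mu(g)=0\}$, put
\[
v_n(f,\Pi):=\frac1n\,\E\Big[\Big(\sum_{k=0}^{n-1}f(\Phi_k)\Big)^2\Big],
\qquad
\var(f,\Pi):=\lim_{n\to\infty}v_n(f,\Pi).
\]
The asymptotic variance $\var(f,\Pi)$ is said to exist when this limit exists in $[0,\infty]$. When it is finite, the ergodic average of $f$ has mean squared error $O(1/n)$. Existence is automatic for reversible chains but not for general ones.

We study kernels that hold their position with a state-dependent probability,
\begin{equation}\label{eq:P}
P(x,A)=\varrho(x)\tilde P(x,A)+[1-\varrho(x)]\one_A(x).
\end{equation}
Here the jump kernel $\tilde P$ is a Markov kernel with invariant probability measure $\tilde\pi$, and $\varrho:\mathsf{E}\to(0,1]$ is \emph{admissible}, meaning that it is measurable and $\tilde\pi(1/\varrho)<\infty$. Then $P$ preserves the probability measure $\pi$ determined by $\tilde\pi(\mathrm dx)=\varrho(x)\pi(\mathrm dx)/\pi(\varrho)$. We write $X$ and $\tilde X$ for the two chains. For a Metropolis--Hastings chain $X$, the jump chain $\tilde X$ is the sequence of accepted proposals \citep{DR}.

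Building on Proposition~2 of \citet{DPDK}, \citet[Theorem~1]{DL} proved that if $P$ is reversible and irreducible, then for every $f\in L_0^2(\pi)$
\begin{equation}\label{eq:iff}
\var(f,P)<\infty\iff f/\varrho\in L_0^2(\tilde\pi)\ \text{ and }\ \var(f/\varrho,\tilde P)<\infty,
\end{equation}
and in the finite case
\begin{equation}\label{eq:id}
\var(f,P)=\pi(f^2/\varrho)-\pi(f^2)+\pi(\varrho)\var(f/\varrho,\tilde P).
\end{equation}
We say that \emph{the jump chain criterion holds} for $(P,\tilde P)$ if their conclusion is valid for this pair. That is, for each of the two kernels every centred square-integrable function has an asymptotic variance in $[0,\infty]$, and \eqref{eq:iff} and \eqref{eq:id} hold for all $f\in L_0^2(\pi)$.

Some results are available without reversibility. \citet[Appendix~C of the arXiv version]{VHF} treat functions whose Poisson equation has a square-integrable solution, and \citet{HM} give variational formulas for the asymptotic variance that are also based on the Poisson equation. For irreducible aperiodic chains, \citet[Theorems~2.1 and~2.5]{BRZ} characterize the $\sqrt n$-central limit theorem (CLT) and bound its limiting variance from below in terms of the holding probabilities. They also show that for reversible chains and $f\in L_0^2$, the CLT is equivalent to finite asymptotic variance. Without reversibility the two properties differ, so their characterization does not decide \eqref{eq:iff}. Finally, the theory of \citet{KV} extends to non-reversible chains under the sector condition of \citet{V} and its variants \citep{HTV}, which are sufficient conditions.

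In this paper we give necessary and sufficient conditions, assuming neither reversibility nor irreducibility. Theorem~\ref{thm:pair} shows that the criterion holds for a given pair exactly when both kernels satisfy the inequality \eqref{eq:diff} below. Our main result, Theorem~\ref{thm:main}, has a hypothesis on the jump chain alone. It states that the criterion holds for every admissible $\varrho$ exactly when the capacities of $\tilde P$ are controlled by its Dirichlet form. \citet[Lemma~2.6]{GL} derived this control from the sector condition, on countable spaces. The principal step here is to show that the capacity bound by itself implies \eqref{eq:diff}. Reversible kernels satisfy both conditions with constant one, so each theorem contains that of Deligiannidis and Lee.

Section~\ref{sec:prod} applies the results to compositions of reversible kernels, and gives an explicit criterion for cycles of independence samplers. Section~\ref{sec:ex} shows that each implication in \eqref{eq:iff} can fail for a function whose two asymptotic variances both exist.

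We end the introduction by fixing notation. Functions are measurable, and real-valued unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of whichever $L^2$ space is in use, and $\wedge$, $\vee$ for minimum and maximum. For the stationary chain $\Phi$, let
\[
\Delta_n(u):=\E\big[(u(\Phi_n)-u(\Phi_0))^2\big],\qquad
\Dir_\Pi(u):=\tfrac12\Delta_1(u).
\]
For $u\in L^2(\mu)$ we have $\Delta_n(u)=2\langle u,(I-\Pi^n)u\rangle$. We let $\Gap(\Pi)$ be the infimum of $\Dir_\Pi(u)$ over $u\in L_0^2(\mu)$ with $\|u\|=1$. We call $\Pi$ \emph{diffusive} if there is $M<\infty$ such that
\begin{equation}\label{eq:diff}
\Delta_n(u)\le Mn\,\Delta_1(u)\qquad\text{for all $n\ge1$ and all bounded $u$.}
\end{equation}
This is the Markov type~2 inequality of \citet{B}, regarded as a property of the chain. Reversible kernels satisfy it with $M=1$, because $1-t^n\le n(1-t)$ on $[-1,1]$.

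\section{Relationship between $X$ and $\tilde X$ without reversibility}\label{sec:pair}

We begin with a fixed admissible $\varrho$. By \eqref{eq:P}, every bounded $u$ satisfies
\begin{equation}\label{eq:scale}
(I-P)u=\varrho\cdot(I-\tilde P)u,\qquad \Dir_P(u)=\pi(\varrho)\Dir_{\tilde P}(u).
\end{equation}
The second identity also underlies the proof of \citet{DL}, where it is combined with a variational formula that requires reversibility.

\begin{thm}\label{thm:pair}
The jump chain criterion holds for $(P,\tilde P)$ if and only if $P$ and $\tilde P$ are both diffusive.
\end{thm}

In place of the variational formula we use the martingale decomposition of \citet{GoL}, extended to a closed space of gradients. Let $\Gamma(\mathrm dx,\mathrm dy):=\mu(\mathrm dx)\Pi(x,\mathrm dy)$ and $\nabla u(x,y):=u(x)-u(y)$. Let $G_\Pi$ be the closure in $L^2(\Gamma)$ of $\{\nabla u:u\text{ bounded}\}$. It contains $\nabla u$ for every $u\in L^2(\mu)$. For $U\in G_\Pi$ define
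\[
D_\Pi U(x):=\int\Pi(x,\mathrm dy)U(x,y),\qquad
T_nU:=\sum_{k=0}^{n-1}U(\Phi_k,\Phi_{k+1}).
\]
The map $D_\Pi$ is a contraction from $G_\Pi$ to $L_0^2(\mu)$, with $D_\Pi\nabla u=(I-\Pi)u$. Each $T_n$ is a bounded operator, with $\|T_n\nabla u\|^2=\Delta_n(u)$. Thus $\Pi$ is diffusive if and only if the operators $n^{-1/2}T_n$ are uniformly bounded on $G_\Pi$.

If $f=D_\Pi U$, the variables $f(\Phi_k)-U(\Phi_k,\Phi_{k+1})$ are martingale differences, so
\begin{equation}\label{eq:mart}
\Big\|\sum_{k=0}^{n-1}f(\Phi_k)-T_nU\Big\|^2=n\big(\|U\|^2-\|f\|^2\big).
\end{equation}
Taking $U=\nabla z$ and using the triangle inequality gives, for $u,z\in L^2(\mu)$,
\begin{equation}\label{eq:split}
\Delta_n(u)^{1/2}\le2\|u-z\|+n\|(I-\Pi)z\|+\{2n\Dir_\Pi(z)\}^{1/2}.
\end{equation}

\begin{prop}\label{prop:single}
\begin{enumerate}
\item Let $\Pi$ be diffusive and $f\in L_0^2(\mu)$. If $f=D_\Pi U$ for some $U\in G_\Pi$, then $\var(f,\Pi)=\|U\|^2-\|f\|^2$. If there is no such $U$, then $\var(f,\Pi)=\infty$.
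\item If $\Pi$ is not diffusive, there is $f\in L_0^2(\mu)$ with
$\liminf_nv_n(f,\Pi)<\infty$ and $\limsup_nv_n(f,\Pi)=\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For bounded $u$ we have $n^{-1/2}\|T_n\nabla u\|\to0$. If $\Pi$ is diffusive, uniform boundedness and density give $n^{-1/2}\|T_nU\|\to0$ for all $U\in G_\Pi$. The formula in the first part then follows from \eqref{eq:mart}.

To finish the first part, we show that $f\in D_\Pi G_\Pi$ whenever $v_n:=v_n(f,\Pi)$ is bounded along a subsequence. As in \citet{WW}, set $g_m:=\sum_{k=0}^{m-1}\Pi^kf$ and $u_n:=n^{-1}\sum_{m=1}^ng_m$. Conditioning $\sum_{k=1}^nf(\Phi_k)$ successively on $(\Phi_0,\dots,\Phi_j)$, $0\le j\le n$, and using orthogonality and stationarity, we get
\[
nv_n=\|\Pi g_n\|^2+\sum_{m=1}^n\|g_m(\Phi_1)-\Pi g_m(\Phi_0)\|^2.
\]
Hence $\|\Pi g_n/n\|^2\le v_n/n$ and, by convexity, $\|u_n(\Phi_1)-\Pi u_n(\Phi_0)\|^2\le v_n$. Since $(I-\Pi)u_n=f-\Pi g_n/n$, we have $D_\Pi\nabla u_n\to f$ along the subsequence. Moreover
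\[
\|\nabla u_n\|^2=\|u_n(\Phi_1)-\Pi u_n(\Phi_0)\|^2+\|(I-\Pi)u_n\|^2
\]
is bounded along it. A weak limit point $U$ of these gradients lies in $G_\Pi$ and satisfies $D_\Pi U=f$.

If $\Pi$ is not diffusive, the Banach--Steinhaus theorem shows that $\sup_nn^{-1/2}\|T_nU\|=\infty$ for all $U$ in a residual subset of $G_\Pi$. The set
\[
\bigcap_{N\ge1}\bigcup_{n\ge N}\{U\in G_\Pi:n^{-1/2}\|T_nU\|<1\}
\]
is a $G_\delta$ containing the gradients of all bounded functions, so it is also residual. Choose $U$ in both sets. By \eqref{eq:mart}, $f=D_\Pi U$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Necessity is the second part of Proposition~\ref{prop:single}. For sufficiency, note that multiplication by $\varrho$ is bounded from $L^2(\tilde\pi)$ to $L^2(\pi)$. By \eqref{eq:scale}, the identity map on gradients of bounded functions therefore extends to a bijection $U\mapsto\tilde U$ from $G_P$ to $G_{\tilde P}$ with
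\[
\|U\|^2=\pi(\varrho)\|\tilde U\|^2,\qquad D_PU=\varrho\cdot D_{\tilde P}\tilde U.
\]
So $f\in D_PG_P$ if and only if $f/\varrho\in D_{\tilde P}G_{\tilde P}$, which is \eqref{eq:iff} by Proposition~\ref{prop:single}. In the finite case the same proposition gives
\[
\var(f,P)+\pi(f^2)=\|U\|^2=\pi(\varrho)\big\{\var(f/\varrho,\tilde P)+\tilde\pi(f^2/\varrho^2)\big\}.
\]
This is \eqref{eq:id}, since $\pi(\varrho)\tilde\pi(f^2/\varrho^2)=\pi(f^2/\varrho)$.
\end{proof}

\begin{rem}
Proposition~\ref{prop:single} identifies the diffusive kernels as those for which every function in $L_0^2$ has an asymptotic variance in $[0,\infty]$. Once this is true of both $P$ and $\tilde P$, \eqref{eq:iff} and \eqref{eq:id} follow with no further assumption.
\end{rem}

\section{Arbitrary holding probabilities}\label{sec:cap}

\subsection{Characterization by capacities}

Reversibility passes between $P$ and $\tilde P$. Diffusivity passes in neither direction, as Section~\ref{sec:ex} shows. A condition on the jump chain alone must therefore be of a different kind.

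For disjoint measurable sets $A,B$, let $\tau:=\inf\{k\ge1:\Phi_k\in A\cup B\}$. By Poincar\'e's recurrence theorem, $\tau$ is almost surely finite on $\{\Phi_0\in A\}$. The capacity between $A$ and $B$ is
\[
\capa_\Pi(A,B):=\Prob(\Phi_0\in A,\ \Phi_\tau\in B).
\]
We say that $u:\mathsf{E}\to[0,1]$ \emph{separates} $(A,B)$ if $u=1$ on $A$ and $u=0$ on $B$. Let $\kappa(\Pi)$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:cap}
\capa_\Pi(A,B)\le\kappa\,\Dir_\Pi(u)\qquad\text{whenever $u$ separates $(A,B)$,}
\end{equation}
with $\kappa(\Pi)=\infty$ if there is none. On a countable space, the infimum of $\Dir_\Pi(u)$ over separating functions is the capacity for the symmetrization $(\Pi+\Pi^*)/2$, by the Dirichlet principle. So \eqref{eq:cap} compares the capacities of $\Pi$ with those of a reversible kernel.

\begin{thm}\label{thm:main}
Let $\tilde P$ be any Markov kernel with invariant probability measure $\tilde\pi$. The following are equivalent.
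\begin{enumerate}
\item[(a)] $\kappa(\tilde P)<\infty$.
\item[(b)] For every admissible $\varrho$, the jump chain criterion holds for $(P,\tilde P)$.
\item[(c)] For every admissible $\varrho$ and $f\in L_0^2(\pi)$, the sequence $v_n(f,P)$ is bounded or tends to infinity.
\end{enumerate}
In this case each $P$ satisfies \eqref{eq:diff} with $M=C\kappa(\tilde P)^2$, where $C$ is an absolute constant.
\end{thm}

The proof consists of six lemmas. The first explains why capacities are suited to the problem.

\begin{lem}\label{lem:inv}
For every admissible $\varrho$, $\kappa(P)=\kappa(\tilde P)$.
\end{lem}

\begin{proof}
Start $X$ at $x\in A$. If it holds at the first step, it returns to $A$ at once. Otherwise, which has probability $\varrho(x)$, its first step is drawn from $\tilde P(x,\cdot)$, and later holding does not change the first point of $A\cup B$ that it visits. Hence $\capa_P(A,B)=\pi(\varrho)\capa_{\tilde P}(A,B)$. By \eqref{eq:scale}, the Dirichlet forms differ by the same factor.
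\end{proof}

Both directions use the resolvent. For bounded $u$ and $\lambda>0$, define the bounded functions
\begin{equation}\label{eq:res}
z:=\sum_{k\ge0}\frac{\lambda}{(1+\lambda)^{k+1}}\Pi^ku,\qquad y:=u-z.
\end{equation}
They satisfy $(I-\Pi)z=\lambda y$, and so
\begin{equation}\label{eq:Q}
Q_\lambda(u):=\lambda\langle u,y\rangle=\Dir_\Pi(z)+\lambda\|y\|^2.
\end{equation}
Inequality \eqref{eq:split} with $\lambda=1/n$, followed by Cauchy--Schwarz, gives
\begin{equation}\label{eq:QtoD}
\Delta_n(u)\le\big(3\|y\|+\{2n\Dir_\Pi(z)\}^{1/2}\big)^2\le11\,n\,Q_{1/n}(u).
\end{equation}
Conversely, the weights in \eqref{eq:res} form a probability distribution with mean $1/\lambda$, so \eqref{eq:diff} implies
\begin{equation}\label{eq:DtoQ}
Q_\lambda(u)=\frac\lambda2\sum_{k\ge0}\frac{\lambda\,\Delta_k(u)}{(1+\lambda)^{k+1}}\le M\Dir_\Pi(u),\qquad\lambda>0.
\end{equation}

\subsection{Sufficiency}

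In this subsection $\kappa:=\kappa(\Pi)<\infty$ and $\Dir:=\Dir_\Pi$. Capacities control how often a function of the chain moves by a fixed amount. For a function $w$ and $\delta>0$, let $N_n(w,\delta)$ be the largest $r$ for which there are times $0\le s_1<t_1\le s_2<\dots\le s_r<t_r\le n$ with $|w(\Phi_{t_i})-w(\Phi_{s_i})|\ge\delta$ for every $i$.

\begin{lem}\label{lem:jumps}
For bounded $w$, $\E[N_n(w,\delta)]\le8\kappa n\,\Dir(w)/\delta^2$.
\end{lem}

\begin{proof}
Suppose that $\Phi_s\in A$ and $\Phi_t\in B$, with $s<t$. Then there is $k\in[s,t)$ such that $\Phi_k\in A$ and the next visit to $A\cup B$ is in $B$. For each fixed $k$ this event has probability $\capa_\Pi(A,B)$. So the expected maximal number of non-overlapping passages from $A$ to $B$ during $[0,n]$ is at most $n\capa_\Pi(A,B)$.

A move of size at least $\delta$ crosses, upwards or downwards, one of the intervals $[j\delta/2,(j+1)\delta/2]$, $j\in\mathbb Z$. Let $w_j$ be $w$ truncated to the $j$th interval. By \eqref{eq:cap}, the capacity between $\{w\le j\delta/2\}$ and $\{w\ge(j+1)\delta/2\}$, in either order, is at most $4\kappa\Dir(w_j)/\delta^2$. Finally $\sum_j\Dir(w_j)\le\Dir(w)$, because $\sum_j|w_j(x)-w_j(x')|=|w(x)-w(x')|$.
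\end{proof}

Lemma~\ref{lem:jumps} is a weak-type estimate, and summing it over scales $\delta$ does not give \eqref{eq:diff}. We need a version in which the threshold depends on the state. Its proof uses a dyadic decomposition in the spirit of the capacitary inequalities of \citet{Maz}.

\begin{lem}\label{lem:track}
Let $u$ and $F\ge0$ be bounded. Define $b_0:=u(\Phi_0)$ and, for $k\ge1$,
\[
b_k:=\begin{cases}b_{k-1}&\text{if }|u(\Phi_k)-b_{k-1}|\le F(\Phi_k),\\ u(\Phi_k)&\text{otherwise.}\end{cases}
\]
Then, with $c_0:=30000$,
\[
\E\sum_{k=1}^n(b_k-b_{k-1})^2\le c_0\kappa n\{\Dir(u)+\Dir(F)\}.
\]
\end{lem}

\begin{proof}
Write $u_k=u(\Phi_k)$, $F_k=F(\Phi_k)$ and $J_k=b_k-b_{k-1}$. We always have $|u_k-b_k|\le F_k$. Call $t$ a reset if $J_t\ne0$. At a reset $J_t=u_t-u_s$, where $s$ is the preceding reset, or $0$ if there is none. Also
\begin{equation}\label{eq:reset}
F_t<|J_t|\le F_t+r_t,\qquad r_t:=|u_t-u_{t-1}|+|F_t-F_{t-1}|.
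\end{equation}
The resets with $r_t\ge|J_t|/2$ contribute at most
$4\sum_{t=1}^n\E[r_t^2]\le16n\{\Dir(u)+\Dir(F)\}$.

At any other reset, \eqref{eq:reset} gives $F_t<|J_t|<2F_t$. Its \emph{scale} is the unique $\delta\in\{2^j:j\in\mathbb Z\}$ with $\delta\le F_t<2\delta$, so that $\delta<|J_t|<4\delta$. Fix a $2$-Lipschitz function $g:[0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. Consider the complex-valued functions
\[
w_\delta:=\delta\,g(F/\delta)\exp\{\mathrm iu/(2\delta)\}.
\]
At a reset of scale $\delta$, the angle $\theta=J_t/(2\delta)$ satisfies $1/2<|\theta|<2$, so
\[
|w_\delta(\Phi_t)-w_\delta(\Phi_s)|=\delta\,|e^{\mathrm i\theta}-g(F_s/\delta)|
\ge\delta|\sin\theta|\ge\delta\sin\tfrac12>\tfrac{\sqrt2}{3}\delta.
\]
The intervals $[s,t)$ belonging to different resets are disjoint. The number of resets of scale $\delta$ up to time $n$ is therefore at most $N_n(\operatorname{Re}w_\delta,\delta/3)+N_n(\operatorname{Im}w_\delta,\delta/3)$. Each has $J_t^2<16\delta^2$. By Lemma~\ref{lem:jumps}, their expected contribution over all scales is at most
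\[
1152\,\kappa n\sum_\delta\{\Dir(\operatorname{Re}w_\delta)+\Dir(\operatorname{Im}w_\delta)\}.
\]
For any two states $x,x'$,
\[
|w_\delta(x)-w_\delta(x')|\le2|F(x)-F(x')|+\tfrac12|u(x)-u(x')|.
\]
The left side vanishes for all but at most six dyadic $\delta$, since at most three of the $w_\delta$ are non-zero at a given state. By Cauchy--Schwarz, the sum over $\delta$ is at most $26\{\Dir(u)+\Dir(F)\}$. The lemma follows from $16+1152\cdot26\le c_0$ and $\kappa\ge1$.
\end{proof}

We now choose the threshold to be a small multiple of $|y|$, with $y$ as in \eqref{eq:res}. The squared distance between $b_k$ and $z(\Phi_k)$ then grows on average by at least $Q_\lambda(u)$ per step, and only the resets can offset this growth.

\begin{lem}\label{lem:suff}
For bounded $u$ and $\lambda>0$, $Q_\lambda(u)\le73c_0^2\kappa^2\Dir(u)$. Consequently $\Pi$ satisfies \eqref{eq:diff} with $M=402c_0^2\kappa^2$.
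\end{lem}

\begin{proof}
Let $Q=Q_\lambda(u)$ and $\varepsilon=1/(12c_0\kappa)$, and construct $(b_k)$ as in Lemma~\ref{lem:track} with $F=\varepsilon|y|$. Write $y_k=y(\Phi_k)$, $z_k=z(\Phi_k)$ and $a_k=b_k-z_k$. The process $(a_k)$ is adapted and uniformly bounded. Since $|a_k-y_k|=|b_k-u(\Phi_k)|\le\varepsilon|y_k|$, we have $a_ky_k\ge y_k^2/2$.

The conditional expectation of $z_{k-1}-z_k$ given $\Phi_0,\dots,\Phi_{k-1}$ is $\lambda y_{k-1}$. Hence, by \eqref{eq:Q},
\begin{equation}\label{eq:grow}
\E[(b_{k-1}-z_k)^2]=\E[a_{k-1}^2]+2\lambda\E[a_{k-1}y_{k-1}]+2\Dir(z)\ge\E[a_{k-1}^2]+Q.
\end{equation}
If $k$ is a reset, then $a_k=y_k$ and $|J_k|>\varepsilon|y_k|$, where $J_k=b_k-b_{k-1}$. So
\[
(b_{k-1}-z_k)^2-a_k^2=J_k^2-2J_ky_k\le3J_k^2/\varepsilon.
\]
If $k$ is not a reset, all these expressions vanish. Combining this with \eqref{eq:grow} and summing over $k$,
\[
nQ\le\E[a_n^2]-\E[a_0^2]+\frac3\varepsilon\,\E\sum_{k=1}^nJ_k^2.
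\]
Apply Lemma~\ref{lem:track}, divide by $n$ and let $n\to\infty$. Since $\Dir(F)\le\varepsilon^2\Dir(y)\le2\varepsilon^2\{\Dir(u)+Q\}$, we obtain
\[
Q\le\frac{3c_0\kappa}{\varepsilon}\Dir(u)+6c_0\kappa\varepsilon\{\Dir(u)+Q\}
=\Big(36c_0^2\kappa^2+\frac12\Big)\Dir(u)+\frac Q2.
\]
As $Q$ is finite, the first claim follows. The second follows from \eqref{eq:QtoD}.
\end{proof}

\subsection{Necessity}

When \eqref{eq:cap} fails, we slow the chain down at the endpoints of its passages between $A$ and $B$. The function $e$ in the next lemma specifies where to do this.

\begin{lem}\label{lem:eq}
Let $u$ separate $(A,B)$ and let $c=\capa_\Pi(A,B)$. There is a function $e\ge0$ with $\mu(e)=2c$ such that, for every bounded $z$,
\[
c\le\mu(|(I-\Pi)z|)+\mu(e\,|u-z|).
\]
\end{lem}

\begin{proof}
Define two measures by
\[
\omega(S):=\sum_{k\ge0}\Prob(\Phi_0\in A,\ \tau>k,\ \Phi_k\in S),\qquad
\vartheta(S):=\sum_{k\ge1}\Prob(\Phi_0\in A,\ \tau=k,\ \Phi_k\in S).
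\]
Both are dominated by $\mu$. To see this, restrict either sum to $k\le n$ and shift the $k$th event forward by $n-k$. The shifted events lie in $\{\Phi_n\in S\}$. They are disjoint, because $n-k$ is the last visit to $A\cup B$ up to time $n$ in the first case, and up to time $n-1$ in the second.

The measure $\vartheta$ is carried by $A\cup B$, with $\vartheta(B)=c$ and $\vartheta(A)=\mu(A)-c$. Hence $\xi:=\mu(\cdot\cap A)-\vartheta$ is non-negative on $A$ with mass $c$, non-positive on $B$ with mass $-c$, and zero elsewhere. Let $e=\mathrm d|\xi|/\mathrm d\mu$. Then $\mu(e)=2c$ and $\xi(u)=c$. Optional stopping at $\tau\wedge n$, followed by dominated convergence, gives
\[
\xi(z)=\E\big[\one_A(\Phi_0)\{z(\Phi_0)-z(\Phi_\tau)\}\big]=\omega((I-\Pi)z).
\]
The result follows on writing $c=\xi(z)+\xi(u-z)$.
\end{proof}

\begin{lem}\label{lem:nec}
If $\kappa(\tilde P)=\infty$, there is an admissible $\varrho$ for which $P$ is not diffusive.
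\end{lem}

\begin{proof}
For each $m\ge1$, choose $u_m$ separating a pair $(A_m,B_m)$ with
\[
c_m:=\capa_{\tilde P}(A_m,B_m)>4^m\Dir_{\tilde P}(u_m).
\]
Let $e_m$ be given by Lemma~\ref{lem:eq} applied to $\tilde P$, and set
\[
\lambda_m:=2^{m+1}c_m,\qquad V:=1+\sum_{m\ge1}e_m/\lambda_m.
\]
Then $\tilde\pi(V)=2$. Redefine $V$ to be $1$ on the null set where it is infinite, and let $\varrho=1/V$. This $\varrho$ is admissible, with $\pi(\mathrm dx)=V(x)\tilde\pi(\mathrm dx)/2$ and $\pi(\varrho)=1/2$.

Fix $m$, and form $z$, $y$ and $Q=Q_{\lambda_m}(u_m)$ from \eqref{eq:res} and \eqref{eq:Q} using the kernel $P$. By \eqref{eq:scale}, $(I-\tilde P)z=\lambda_mVy$. Also $e_m\le\lambda_mV$ almost everywhere. Lemma~\ref{lem:eq} therefore gives
\[
c_m\le2\lambda_m\tilde\pi(V|y|)=4\lambda_m\pi(|y|)\le4(\lambda_mQ)^{1/2}.
\]
It follows that
\[
Q_{\lambda_m}(u_m)\ge\frac{c_m^2}{16\lambda_m}=2^{-m-5}c_m>2^{m-4}\Dir_P(u_m).
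\]
Since $m$ is arbitrary, \eqref{eq:DtoQ} cannot hold for $P$ with any finite $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), Lemmas~\ref{lem:inv} and~\ref{lem:suff} show that $P$ and $\tilde P$ are diffusive with the stated constant, so (b) follows from Theorem~\ref{thm:pair}. Clearly (b) implies (c). If (a) fails, then (c) fails by Lemma~\ref{lem:nec} and the second part of Proposition~\ref{prop:single}.
\end{proof}

\section{Compositions of reversible kernels}\label{sec:prod}

\subsection{The sector condition}

A kernel $\Pi$ satisfies the sector condition with constant $K$ if
\[
|\langle h,(I-\Pi)g\rangle|\le K\,\Dir_\Pi(g)^{1/2}\Dir_\Pi(h)^{1/2}\qquad\text{for all bounded }g,h.
\]

\begin{cor}\label{cor:sector}
If $P$ or $\tilde P$ satisfies the sector condition, then the jump chain criterion holds. If $\Gap(\tilde P)>0$, then the criterion holds and, for $f\in L_0^2(\pi)$, $\var(f,P)<\infty$ if and only if $\pi(f^2/\varrho)<\infty$.
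\end{cor}

\begin{proof}
We first check on a general state space the capacity bound of \citet[Lemma~2.6]{GL}. Let $\Pi$ have sector constant $K$. Let $h(x)$ be the probability that the chain started at $x$ visits $A\cup B$ at some time $k\ge0$, and does so first in $A$. Then $h$ separates $(A,B)$ and $(I-\Pi)h=0$ off $A\cup B$. For every separating $u$,
\[
\langle u,(I-\Pi)h\rangle=\mu(\one_A\cdot(1-\Pi h))=\capa_\Pi(A,B).
\]
In particular $\Dir_\Pi(h)=\capa_\Pi(A,B)$, and the sector condition gives $\capa_\Pi(A,B)\le K^2\Dir_\Pi(u)$. The first claim follows from Lemma~\ref{lem:inv} and Theorem~\ref{thm:main}.

If $\Gap(\tilde P)>0$, then $\tilde P$ satisfies the sector condition with $K=2/\Gap(\tilde P)$. Moreover $I-\tilde P$ maps $L_0^2(\tilde\pi)$ onto itself by the Lax--Milgram theorem. Proposition~\ref{prop:single} then gives $\var(g,\tilde P)<\infty$ for all $g\in L_0^2(\tilde\pi)$, and \eqref{eq:iff} reduces to the stated condition.
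\end{proof}

Composing reversible updates in a fixed order usually destroys reversibility. It does yield a sector condition when the spectra of the updates stay away from $-1$. For products of conditional expectations this goes back to \citet{DD}. We include a proof of the form that we need.

\begin{prop}\label{prop:prod}
Let $\Pi=\Pi_1\cdots\Pi_d$, where each $\Pi_i$ is $\mu$-reversible with spectrum in $[-1+\eta,1]$ for some $\eta>0$. Then $\Pi$ satisfies the sector condition with $K=4d/\eta$, and $\Dir_{\Pi_i}\le(8d/\eta)\Dir_\Pi$ for each $i$.
\end{prop}

\begin{proof}
Put $g_d=g$, $g_{i-1}=\Pi_ig_i$ and $s(g)=\sum_i\Dir_{\Pi_i}(g_i)^{1/2}$. We have
\[
2\Dir_\Pi(g)\ge\|g\|^2-\|\Pi g\|^2=\sum_i\langle g_i,(I-\Pi_i^2)g_i\rangle\ge\eta\sum_i\Dir_{\Pi_i}(g_i),
\]
so $s(g)^2\le(2d/\eta)\Dir_\Pi(g)$. Since $\|g_j-g_{j-1}\|^2\le2\Dir_{\Pi_j}(g_j)$,
\[
\Dir_{\Pi_i}(g)^{1/2}\le\Dir_{\Pi_i}(g_i)^{1/2}+\sqrt2\,\|g-g_i\|\le2s(g).
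\]
This proves the second claim. The first follows from
$|\langle h,(I-\Pi)g\rangle|=|\sum_i\langle h,(I-\Pi_i)g_i\rangle|\le2s(h)s(g)$.
\end{proof}

The jump chain criterion thus holds for every deterministic-scan Metropolis-within-Gibbs sampler whose updates satisfy this spectral bound. Here $\varrho(x)$ is the probability that a sweep from $x$ accepts at least one proposal, which we assume to be positive. No rate of convergence is required.

\subsection{Independent proposals}

Let $P_1,\dots,P_d$ be independent Metropolis--Hastings kernels with target $\pi$ and proposal distributions $q_i\gg\pi$, and let $w_i=\mathrm d\pi/\mathrm dq_i$. The case $d=1$ of the next result is contained in Theorem~2 of \citet{DL}.

\begin{thm}\label{thm:imh}
Let $P=P_1\cdots P_d$ and $f\in L_0^2(\pi)$. Then $\var(f,P)$ exists, and it is finite if and only if $\pi(f^2\min_iw_i)<\infty$.
\end{thm}

\begin{proof}
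We may restrict to the absorbing set of full $\pi$-measure on which every $w_i$ lies in $(0,\infty)$. There
\[
P_i(x,\mathrm dy)=\frac{\pi(\mathrm dy)}{w_i(x)\vee w_i(y)}+[1-\varrho_i(x)]\delta_x(\mathrm dy),
\]
where $\varrho_i$ is the acceptance probability. Each $P_i$ is a positive operator, because
\[
\frac1{w_i(x)\vee w_i(y)}=\int_0^\infty\one\{tw_i(x)<1\}\one\{tw_i(y)<1\}\,\mathrm dt.
\]
The product has the form \eqref{eq:P} with $\varrho=1-\prod_i(1-\varrho_i)$, and $\max_i\varrho_i\le\varrho\le\sum_i\varrho_i$.

Choose $c\ge1$ such that $S=\{\max_iw_i\le c\}$ has $\pi(S)>0$, and put $\beta=\pi(S)/c$. For $y\in S$ we have $w_i(x)\vee w_i(y)\le c\,(1\vee w_i(x))$, so
\begin{equation}\label{eq:rhoi}
\frac{\beta}{1\vee w_i}\le\varrho_i\le\frac1{1\vee w_i}.
\end{equation}
Let $g$ be bounded, with $\pi$-average $a$ over $S$. Restricting the Dirichlet form to $y\in S$ and applying Jensen's inequality gives $\Dir_{P_i}(g)\ge\frac\beta2\pi(\varrho_i\cdot(g-a)^2)$. Summing over $i$ and using Proposition~\ref{prop:prod} with $\eta=1$,
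\[
8d^2\Dir_P(g)\ge\tfrac\beta2\pi(\varrho\cdot(g-a)^2).
\]
By \eqref{eq:scale} and density, $\Gap(\tilde P)\ge\beta/(16d^2)$. By \eqref{eq:rhoi}, $1/\varrho$ is comparable to $1\vee\min_iw_i$. Corollary~\ref{cor:sector} completes the proof.
\end{proof}

\section{On the failure of the criterion}\label{sec:ex}

The necessity proofs above produce a function whose asymptotic variance does not exist. We finish by showing that \eqref{eq:iff} can also fail, in each direction, with both limits present.

\begin{prop}\label{prop:ex}
There are irreducible aperiodic kernels $K_0,K_1,K_2$ on a countable set, with invariant probability measures $\mu_i$ and functions $f_i\in L_0^2(\mu_i)$, having the following properties. For $i=1,2$, the pair $(P,\tilde P)=(K_i,K_{i-1})$ satisfies \eqref{eq:P} for an admissible $\varrho_i$, and $f_{i-1}=f_i/\varrho_i$. The kernel $K_1$ is diffusive, and
\[
\var(f_0,K_0)=\infty,\qquad\var(f_1,K_1)<\infty,\qquad\var(f_2,K_2)=\infty.
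\]
\end{prop}

For each $d\in\{4,16,64,\dots\}$, take a complete binary tree $\mathsf T_d$ with levels $0,\dots,d$. Give its vertices the labels $\ell(x)\in\{1,\dots,2^{d+1}-1\}$ of a binary search tree, so that each label exceeds those in its left subtree and is smaller than those in its right subtree. The state space consists of these trees and one further point $o$. Put $n_d=2d\cdot2^{2^{d+1}}$, and choose $p_d>0$ with $\sum_dp_d=1/2$ and $\sum_dp_d\,d\,n_{4d}<\infty$.

From $o$, the kernel $K_0$ moves to the root of $\mathsf T_d$ with probability $p_d$, and stays at $o$ with probability $1/2$. From an internal vertex it moves to a uniformly chosen child, and from a leaf it moves to $o$. An invariant measure is given by $m(o)=1$ and $m(x)=p_d2^{-j}$ on level $j$ of $\mathsf T_d$.

Define mean holding times $V_0\le V_1\le V_2$, all equal to $1$ at $o$, as follows. Let $V_0=1$ and $V_1(x)=2^{\ell(x)}$. Let $V_2=n_{4d}$ on levels $0$ and $d/2$ of $\mathsf T_d$, and $V_2=V_1$ elsewhere. The sums $Z_i=\sum_xm(x)V_i(x)$ are finite, and we set
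\[
K_i:=I-V_i^{-1}(I-K_0),\qquad\mu_i:=mV_i/Z_i,\qquad\varrho_i:=V_{i-1}/V_i.
\]

\begin{lem}\label{lem:tree}
The kernel $K_1$ is diffusive.
\end{lem}

\begin{proof}
In this proof $\Dir$ and $\Delta_n$ refer to $K_1$. Fix $n$ and a bounded $g$. Subtracting a constant, we may assume that $g(o)=0$. Let $s_d$ be the sum of $m(x)K_0(x,x')\{g(x)-g(x')\}^2$ over transitions with at least one endpoint in $\mathsf T_d$. Then $\sum_ds_d=2Z_1\Dir(g)$.

Let $x_0,\dots,x_d$ be a path from the root of $\mathsf T_d$ to a leaf, and put $x_{-1}=o$. The transition into $x_j$ has weight $m(x_j)$ in $s_d$, and
\[
m(x_j)^{1/2}g(x_j)=\sum_{k=0}^j2^{-(j-k)/2}m(x_k)^{1/2}\{g(x_k)-g(x_{k-1})\}.
\]
Since $(1-2^{-1/2})^{-2}<12$, Young's convolution inequality gives the Hardy inequality
\begin{equation}\label{eq:hardy}
\sum_{j=0}^dm(x_j)g(x_j)^2\le12s_d.
\end{equation}

Call a vertex slow if $V_1(x)>n$, and fast otherwise. In each tree, follow the path from the root that turns left at slow vertices and right at fast ones. Let $S$ be the union of these paths. Let $L$ be the union of the left subtrees of the fast vertices in $S$, and $R$ the union of the right subtrees of the slow vertices in $S$. The sets $L,S,R$ partition the trees. By the order of the labels, every vertex of $L$ is fast and every vertex of $R$ is slow. We treat the three parts of $g$ separately.

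By \eqref{eq:hardy}, $m(x)g(x)^2\le12s_d$ for every $x\in\mathsf T_d$. The values of $V_1$ on $L\cap\mathsf T_d$ are distinct powers of two not exceeding $n$, so they sum to at most $2n$. Therefore
\[
\Delta_n(g\one_L)\le4\mu_1(g^2\one_L)\le192\,n\Dir(g).
\]

For the path part, stationarity gives
\[
\Prob(\Phi_n=x\ne\Phi_0)=\Prob(\Phi_0=x\ne\Phi_n)\le n\mu_1(x)/V_1(x)=nm(x)/Z_1.
\]
Using \eqref{eq:hardy} again,
\[
\Delta_n(g\one_S)\le\frac{4n}{Z_1}\sum_{x\in S}m(x)g(x)^2\le96\,n\Dir(g).
\]

Finally let $h=g\one_R$. The function $(I-K_0)h$ is supported on slow vertices. By Jensen's inequality,
\[
\|(I-K_1)h\|^2=\frac1{Z_1}\sum_x\frac{m(x)}{V_1(x)}\{(I-K_0)h(x)\}^2\le\frac{2\Dir(h)}n,
\]
so \eqref{eq:split} with $u=z=h$ yields $\Delta_n(h)\le8n\Dir(h)$. Each increment of $h$ is zero or equal to that of $g$, except on a transition from a slow $x\in S$ to its right child $x'$. Such a transition contributes
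\[
m(x')g(x')^2\le2m(x')\{g(x')-g(x)\}^2+m(x)g(x)^2.
\]
Hence $\Dir(h)\le14\Dir(g)$ by \eqref{eq:hardy}. Since $\Delta_n^{1/2}$ is a seminorm, the three bounds together prove \eqref{eq:diff}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let $u(o)=0$, and let $u=\alpha_d\,\{j\wedge(d-j)\}$ on level $j$ of $\mathsf T_d$, where $p_d\alpha_d^2=d^{-3/2}$. Then
\[
\sum_{x,x'}m(x)K_0(x,x')\{u(x)-u(x')\}^2=\sum_dd^{-1/2}<\infty,
\]
because $d$ runs over powers of four. Restricting $u$ to finitely many trees and passing to the limit shows that $\nabla u\in G_{K_i}$ for each $i$. Put $f_i=D_{K_i}\nabla u=V_i^{-1}(I-K_0)u$. Then $f_i\in L_0^2(\mu_i)$ and $f_{i-1}=f_i/\varrho_i$. Lemma~\ref{lem:tree} and Proposition~\ref{prop:single} give $\var(f_1,K_1)<\infty$. By \eqref{eq:mart}, it remains to show that $\Delta_n(u)/n\to\infty$ for $K_0$ and for $K_2$.

For $K_0$, choose $d$ with $4n\le d<16n$. With probability $np_d/Z_0$ the chain starts on one of the first $n$ levels of $\mathsf T_d$, and then $u$ increases by $n\alpha_d$ in $n$ steps. So
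\[
\Delta_n(u)/n\ge n^2d^{-3/2}/Z_0\ge n^{1/2}/(64Z_0).
\]

For $K_2$ and $n\ge n_4$, choose $d$ with $n_d\le n<n_{4d}$. Starting from the root of $\mathsf T_d$, consider three independent events.
\begin{itemize}
\item The chain leaves the root within $\lfloor n/2\rfloor$ steps. This has probability at least $n/(6n_{4d})$.
\item It then spends at most $n/2$ steps on levels $1,\dots,d/2-1$. The mean of this time is at most $n_d/4$, so the probability is at least $1/2$.
\item Its ensuing holding time on level $d/2$ exceeds $n$. This has probability $(1-1/n_{4d})^n\ge1/4$.
\end{itemize}
On their intersection, $\Phi_n$ lies on level $d/2$. The root has stationary mass $p_dn_{4d}/Z_2$, so
\[
\frac{\Delta_n(u)}n\ge\frac{p_d}{48Z_2}\Big(\frac{\alpha_dd}2\Big)^2=\frac{d^{1/2}}{192Z_2},
\]
which tends to infinity with $n$.
\end{proof}

\begin{rem}
By Proposition~\ref{prop:single}, neither $K_0$ nor $K_2$ is diffusive. So condition (a) of Theorem~\ref{thm:main} cannot be replaced by diffusivity of $\tilde P$. All three functions $f_i$ nevertheless satisfy a $\sqrt n$-CLT, since their partial sums differ from a martingale with stationary ergodic square-integrable increments by the tight sequence $u(\Phi_0)-u(\Phi_n)$.
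\end{rem}

\begin{rem}
Theorem~\ref{thm:main} gives $\kappa(K_1)=\infty$, so $K_1$ violates the sector condition. Its lazy version $(I+K_1)/2$ is diffusive, as one sees by conditioning on the number of $K_1$-steps. Theorem~\ref{thm:pair} therefore covers pairs that Corollary~\ref{cor:sector} does not. We do not know whether there is a kernel with finite $\kappa$ that violates the sector condition.
\end{rem}

\end{document}
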